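# Head, Tail and Depth: Amplifying privacy profiles to Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy profile can be checked numerically only on a finite head, but Gaussian differential privacy (GDP) constrains its whole tail. We ask which tails can be imposed on an algorithm if its output may change by at most $\eta$ in total variation on every dataset, with no extra data and no assumption on the output space. For $n$ records from a finite universe $\mathcal X$, the answer is governed by one transform of the profile, which we call its depth. Every profile of no greater depth on $[0,\log|\mathcal X|]$ can be reached, up to a shift of $\kappa=\log(16n/\eta)$ in $\epsilon$ and a factor $e^{2(\epsilon+\kappa)}$ in $\delta$. When privacy losses are large compared with $\log n$ and depths are large but $o(n)$, this condition is also necessary to first order.

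For fixed $\mu$ and $\eta$, we deduce that an algorithm satisfying the $\mu$-GDP inequalities for $\epsilon\le h$, where $\log n\ll h\le\log|\mathcal X|$, is close to an exactly GDP algorithm with parameter $(1+o(1))\mu\sqrt{\log|\mathcal X|/h}$. The constant is optimal in the worst case when $h=o(n)$. As applications, we show that the head length at which GDP comes for free is $(1+o(1))\log(n|\mathcal X|)$ when $\log|\mathcal X|=o(n)$. We also show that a sufficiently small $\delta$ can be lowered to $\delta^K$ by raising $\epsilon$ to $O(K(\epsilon+\log n))$, and that the $\log n$ is unavoidable. The general construction is not computationally efficient.

## 1 Introduction

The protection offered by a differentially private algorithm is described by a curve. Each bound $\epsilon$ on the privacy loss comes with a probability $\delta$ that the bound fails, and many of the privacy notions in use differ mainly in how quickly they require $\delta$ to decay.

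**Definition 1.1** ([8, 1]). Two datasets in $\mathcal X^n$ are neighbours if they differ in one position. Write $\mathcal A_x$ for the output distribution of an algorithm $\mathcal A$ on $x$. The privacy profile of $\mathcal A$ is
$$\delta_{\mathcal A}(\epsilon)=\sup\{\mathcal A_x(E)-e^\epsilon\mathcal A_{x'}(E)\},\qquad \epsilon\ge0,$$
where the supremum is over neighbours $x,x'$ and events $E$. The algorithm is $(\epsilon,\delta)$-DP if $\delta_{\mathcal A}(\epsilon)\le\delta$.

Gaussian differential privacy summarizes this curve by one number, which composes exactly. By Corollary 2.13 of [7], an algorithm is $\mu$-GDP if and only if $\delta_{\mathcal A}\le\delta_\mu$ everywhere, where
$$\delta_\mu(\epsilon)=\Phi\Big(-\frac\epsilon\mu+\frac\mu2\Big)-e^\epsilon\,\Phi\Big(-\frac\epsilon\mu-\frac\mu2\Big).$$

Liu, Sun, Jiang and Kong [15] set out to bring algorithms designed under other notions into this framework. They call an algorithm $(h,\mu)$-head GDP if the inequality holds for $\epsilon\le h$, and they measure the head with their Gaussian differential privacy transformation (GDPT). For an algorithm whose tail is too heavy or unknown, they propose to clip the output and add Laplace noise. This repair needs a numeric output, and it can change the output distribution substantially.

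The tail of a profile concerns very rare events, so one may hope to repair it without visibly changing the algorithm. We use the following notion of an invisible change.

**Definition 1.2.** An algorithm $\mathcal B$ is $\eta$-close to $\mathcal A$ if $\mathrm{TV}(\mathcal A_x,\mathcal B_x)\le\eta$ for every $x\in\mathcal X^n$. We allow $\mathcal B$ an additional output $\bot$.

An $\eta$-close algorithm inherits every high-probability accuracy guarantee of $\mathcal A$, with an additional failure probability of at most $\eta$. Our question is which profiles can be guaranteed for an $\eta$-close algorithm, given only the profile of $\mathcal A$.

Earlier conversions address different questions. The partial order on $(\epsilon,\delta)$ pairs in [15] and the optimal conversions from Rényi and concentrated DP [16, 5] leave the algorithm unchanged, so they cannot improve its tail. Purification by post-processing does change the algorithm, but it needs $\delta$ to be small compared with the inverse size of the output space, or exponentially small in its dimension [13, 14]. Bun et al. [3] lower $\delta$ for statistical tasks by drawing more independent samples. Zou [18] obtains pure DP for a particular query-release algorithm by perturbing its input with small probability, using a curvature bound for that algorithm. Here the algorithm and its output space are arbitrary, and the dataset is fixed.

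### 1.1 Outline

We first define the depth of a privacy profile. Informally, the depth at $\epsilon$ counts the records that must be changed before a typical output can suffer a privacy loss above $\epsilon$.

We then show that depth governs amplification. A procedure that blanks a few records and filters the output reaches every profile of no greater depth, up to an explicit slack (Theorem 3.1). Error-correcting codes give a converse when $n$ is large compared with the depth (Theorem 3.2). In a scaling limit, the two results combine into a necessary and sufficient condition for converting one profile into another (Corollary 3.1).

Next, we turn to measurement. For a profile with a Gaussian head of length $h\gg\log n$ and an arbitrary tail, we give a formula for the GDP parameter that can be guaranteed after amplification (Theorem 4.1). The resulting algorithm is exactly GDP, and the formula is asymptotically optimal under two size conditions.

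Lastly, we apply these tools to two questions: how long a head must be verified, and what it costs to lower $\delta$ in $(\epsilon,\delta)$-DP. All lower bounds concern the worst algorithm with a given profile. A particular algorithm may admit a better repair.

## 2 Privacy profiles and their depth

Throughout, $\mathcal X$ is finite, $n\ge2$, $|\mathcal X|\ge2$ and $0<\eta\le1/4$. Output spaces are arbitrary measurable spaces and logarithms are natural. We put
$$L=\log|\mathcal X|,\qquad \kappa=\log(16n/\eta).$$
A *profile bound* is a non-increasing, right-continuous function $\delta:[0,\infty)\to(0,1]$. We write $I=\log(1/\delta)$, with the convention $I(0^-)=0$.

**Definition 2.1** (Depth). The depth of a profile bound $\delta$ is
$$D(\epsilon)=\int_{[0,\epsilon]}\frac{dI(u)}{u+\kappa}=\frac{I(\epsilon)}{\epsilon+\kappa}+\int_0^\epsilon\frac{I(u)}{(u+\kappa)^2}\,du. \tag{1}$$

To interpret (1), follow a likely event while the records are changed one at a time. As long as its probability is well above $\delta(u)$, one change reduces it by a factor of at most about $e^u$. Lowering the probability from $e^{-I}$ to $e^{-I-dI}$ therefore takes about $dI/u$ changes. The term $\kappa$ accounts for the $n$ choices of the next record to change.

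A single $(\epsilon_0,\delta_0)$ guarantee has depth $\log(1/\delta_0)/(\epsilon_0+\kappa)$ at every $\epsilon\ge\epsilon_0$. For fixed $\mu$, the profile $\delta_\mu$ has depth about $\epsilon/\mu^2$ when $\epsilon\gg\kappa$. For an $(h,\mu)$-head guarantee, the depth stops growing at $\epsilon=h$.

The following lemma cuts a profile into unit steps of depth. Define
$$\xi(s)=\inf\{\epsilon\ge0:D(\epsilon)\ge s\},\qquad S_m=\sum_{j=1}^m(\xi(j)+\kappa).$$

**Lemma 2.1.** We have $\xi(s)\le\epsilon$ if and only if $s\le D(\epsilon)$. For integers $m\ge0$,
$$I(\xi(m+1))\ge\kappa+S_m\qquad\text{if }\xi(m+1)<\infty, \tag{2}$$
$$I(\epsilon)\le S_m+(D(\epsilon)-m)(\epsilon+\kappa)\qquad\text{if }m\le D(\epsilon). \tag{3}$$
The same statements hold if $\kappa$ is replaced throughout by any positive constant.

## 3 The amplification of privacy profiles

Our main theorem says that any profile can be exchanged for one of no greater depth.

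**Theorem 3.1.** Let $\delta_1,\delta_2$ be profile bounds whose depths satisfy $D_2\le D_1$ on $[0,L]$. Every algorithm $\mathcal A$ with $\delta_{\mathcal A}\le\delta_1$ is $\eta$-close to an algorithm $\mathcal B$ such that
$$\delta_{\mathcal B}(\epsilon+\kappa)\le e^{2(\epsilon+\kappa)}\,\delta_2(\epsilon)\quad\text{for all }\epsilon\ge0,\qquad\text{and}\qquad\delta_{\mathcal B}(L+\kappa)=0.$$

The factor $e^{2(\epsilon+\kappa)}$ corresponds to two units of depth. The condition $D_2\le D_1$ is much weaker than $\delta_2\ge\delta_1$. A unit of depth at $\epsilon$ lowers the profile by the factor $e^{\epsilon+\kappa}$, so moving depth to larger values of $\epsilon$ produces a far smaller tail.

### 3.1 Blank, run and filter

Fix any element $\circ\in\mathcal X$, called the blank, and let $x^i$ be $x$ with its $i$th record replaced by $\circ$. Let $p_x$ be a density of $\mathcal A_x$ with respect to $\sum_{x'}\mathcal A_{x'}$. The procedure takes $k\ge1$, thresholds $\epsilon_0,\dots,\epsilon_{k-1}\ge0$ and targets $\lambda_0\le\dots\le\lambda_{k-1}$ with $\lambda_j\ge\epsilon_j$.

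Let $U_k(x)$ be the whole output space. For $j=k-1,\dots,0$, define
$$U_j(x)=\bigcap_{i=1}^n\Big(\{y:p_x(y)\le2e^{\epsilon_j}p_{x^i}(y)\}\cap U_{j+1}(x^i)\Big).$$
The *rank* of $y$ at $x$ is $r_x(y)=\min\{j:y\in U_j(x)\}$. An output of small rank stays well behaved while many records are blanked. Finally, put $\psi(r)=\sum_{j<r}(\lambda_j-\epsilon_j)$.

> **Algorithm 1: Blank, run and filter.**
>
> 1. Set $\theta=\eta/(4n)$. Treat the records independently: blank a record with probability $\theta$, replace it by a uniform element of $\mathcal X$ with probability $\theta$, and otherwise keep it. Call the result $z$.
> 2. Draw $y\sim\mathcal A_z$.
> 3. Output $y$ with probability $(1-\eta/4)e^{-\psi(r_z(y))}$. Otherwise output $\bot$.

**Lemma 3.1.** Suppose that numbers $a_0,\dots,a_{k-1}$ satisfy
$$a_0\ge\log(4/\eta),\qquad a_{j+1}\ge a_j+\epsilon_j+\log(4n),\qquad\delta_{\mathcal A}(\epsilon_j)\le\frac{e^{-a_j}}{4n}.$$
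Then Algorithm 1 defines an algorithm $\mathcal B$ that is $\eta$-close to $\mathcal A$ and satisfies:

- (a) $\delta_{\mathcal B}(\lambda_m+\kappa)\le e^{-a_m-\psi(m+1)}$ for $0\le m<k$;
- (b) $\delta_{\mathcal B}(L+\kappa)=0$;
- (c) $\delta_{\mathcal B}(\epsilon)\le\delta_{\mathcal A}(\epsilon)+2e^{\epsilon-a_0}$ for all $\epsilon\ge0$.

The filter makes outputs of high rank rarer. Blanking one record raises the rank by at most one, so the filter itself leaks little when a record is blanked. Step 1 then turns this one-sided guarantee into a guarantee for all neighbours.

Step 1 is a form of randomized response [17]. Testing stability before release goes back to Dwork and Lei [9], and Ghazi et al. [11] test the privacy of an algorithm on all small deletions of its input. The rank builds on that idea. It is assigned to each output separately and is graded along the whole profile, which allows the depth to be preserved.

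### 3.2 The limits of amplification

The converse uses an algorithm that recognizes the words of a dense error-correcting code. Every close algorithm must recognize them too, and this bounds its depth.

**Theorem 3.2.** Let $\delta_1$ be a profile bound, $\epsilon_*\ge3$ and $0<\gamma\le1$. Put $\epsilon^+=(1+\gamma)\epsilon_*+1$, and assume that
$$\epsilon^+\le L,\qquad n\ge17\,(D_1(\epsilon^+)+3)/\gamma.$$
There is an algorithm $\mathcal A$ with
$$\delta_{\mathcal A}(\epsilon+\kappa)\le e^{2(\epsilon+\kappa)}\delta_1(\epsilon)\quad\text{for all }\epsilon\ge0,\qquad\delta_{\mathcal A}(\epsilon^++\kappa)=0,$$
that has the following property. If $\mathcal B$ is $1/4$-close to $\mathcal A$ and $\delta_2\ge\delta_{\mathcal B}$ is a profile bound, then
$$D_2(\epsilon_*)<D_1(\epsilon^+)+3.$$

Packing arguments of this kind are standard for pure and concentrated DP [12, 6, 4]. They bound the probability of each output separately. To obtain the sharp constant, we do this only up to a critical radius. Beyond it, we follow the total probability of all codewords at a given distance from the input.

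In a scaling limit, the slack in both theorems disappears. Let $J_1,J_2:[0,\infty)\to[0,\infty)$ be continuous, non-decreasing and zero near the origin, and put $\Delta_i(u)=\int_0^u dJ_i(v)/v$. Given scales $h$ and $\tau$, say that $\mathcal A$ has *rate* $J$ if $\delta_{\mathcal A}(hu)\le e^{-h\tau J(u)}$ for all $u\ge0$.

**Corollary 3.1.** Fix $\eta$, $J_1$ and $J_2$. Let $n\to\infty$ with $h/\log n\to\infty$, $\tau\to\infty$, $\tau=o(n)$ and $L/h\to\rho\in(0,\infty)$. The following are equivalent.

1. For every $\zeta>0$ and all large $n$, every algorithm of rate $J_1$ is $\eta$-close to an algorithm of rate $J_2-\zeta$.
2. $\Delta_2\le\Delta_1$ on $[0,\rho]$.

Theorem 2.1 of [15] orders privacy guarantees by logical implication. Corollary 3.1 gives the order that applies, in this regime, when a small change of the algorithm is allowed. The proofs for this section are in Appendices A.2–A.6.

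## 4 The measurement of GDP after amplification

For a profile bound $\delta$, let $\mu^*(\delta)$ be the infimum of all $\mu'$ such that every algorithm on $\mathcal X^n$ with $\delta_{\mathcal A}\le\delta$ is $\eta$-close to a $\mu'$-GDP algorithm. GDP here is exact: the inequality must hold at every $\epsilon\ge0$, with no slack.

**Theorem 4.1.** Fix $\mu>0$ and $\eta$. Let $n\to\infty$ with $h/\log n\to\infty$ and $h\le L$. For each $n$, let $\delta$ be any profile bound that equals $\delta_\mu$ on $[0,h]$, and define
$$\nu^2=\sup_{h\le\epsilon\le L}\frac{\epsilon}{D(\epsilon)}.$$

1. $\mu^*(\delta)\le(1+o(1))\,\nu$.
2. If also $\log L=o(h)$ and $L=o(n\nu^2)$, then $\mu^*(\delta)=(1+o(1))\,\nu$.

The identification criterion of [15] examines $\epsilon^2/(2I(\epsilon))$ as $\epsilon\to\infty$. Theorem 4.1 replaces this ratio by $\epsilon/D(\epsilon)$ and needs it only up to $L$. A heavy tail can be harmless, because depth accumulated at smaller values of $\epsilon$ can pay for it.

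When nothing is known beyond the head, the profile bound is $\delta_{h,\mu}(\epsilon)=\delta_\mu(\min(\epsilon,h))$.

**Corollary 4.1.** Fix $\mu$ and $\eta$, and let $n\to\infty$ with $h/\log n\to\infty$ and $h\le L$. Then
$$\mu^*(\delta_{h,\mu})\le(1+o(1))\,\mu\sqrt{L/h},$$
with equality if $h=o(n)$.

Table 1 compares $\nu$ with the largest value of the GDPT on $[0,L]$. To first order, that value is what randomized response alone would certify. The second row has the shape of a truncated concentrated DP guarantee [2]. In the third row the profile crosses $\delta_\mu$, yet amplification restores GDP at no first-order cost.

| Tail beyond the head | Squared GDPT value $/\mu^2$ | $\nu^2/\mu^2$ |
|---|---|---|
| $I$ constant | $\rho^2$ | $\rho$ |
| $I$ linear with slope $h/\mu^2$ | $\rho^2/(2\rho-1)$ | $\rho/(1+\log\rho)$ |
| Gaussian until $2h$, where $I$ jumps by $2hL/\mu^2$, then constant | $\rho^2/(4\rho+4)$ | $1$ |

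*Table 1: Limiting values for a fixed ratio $\rho=L/h\ge5$.*

The proofs are in Appendices A.7–A.9.

## 5 Applications

### 5.1 The critical length of the head

Liu et al. [15] argue informally that a long head, such as $h=100$, is as good as GDP. The next theorem says when this is true up to a small change of the algorithm. It also covers binary records, which Theorem 4.1 excludes.

**Theorem 5.1.**

1. If $h\ge\log(n|\mathcal X|/\eta)$, then every $(h,\mu)$-head GDP algorithm is $\eta$-close to a $\mu$-GDP algorithm. It suffices to replace each record independently by a uniform one with probability $\eta/n$.
2. Fix $\mu$, $\eta$ and $\alpha\in(0,1)$. If $n\to\infty$, $L=o(n)$ and $h=\alpha\log(n|\mathcal X|)$, then $\mu^*(\delta_{h,\mu})\ge(1-o(1))\,\mu/\sqrt\alpha$.

Part 1 is elementary and makes one black-box call to the algorithm. With $n=10^9$ and $\eta=10^{-6}$, it shows that $h=100$ is enough for records of up to $94$ bits. Part 2 shows that, asymptotically, no procedure can preserve $\mu$ from a head that is shorter by a constant factor.

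### 5.2 The price of a smaller $\delta$

Logical implication never lowers $\delta$ [15, Theorem 2.1]. Amplification does, at a price that is independent of the universe and of the output space.

**Theorem 5.2.**

1. Let $\mathcal A$ be $(\epsilon,\delta)$-DP with $0<\delta<1$, and put $D=\log(1/\delta)/(\epsilon+\kappa)$. For every $\epsilon'\ge\epsilon+\kappa$, it is $\eta$-close to an $(\epsilon',e^{-(D-2)\epsilon'})$-DP algorithm. In particular, if $D\ge4$ and $K\ge1$, it is $\eta$-close to a $(2K(\epsilon+\kappa),\delta^K)$-DP algorithm.
2. Fix $\epsilon>0$, an integer $d\ge1$ and $K>2$. For all large $n$, there is an $(\epsilon,\delta)$-DP algorithm with $\delta=\Theta(n^{-d})$, on records of $\mathrm{poly}(n)$ bits, such that every $1/4$-close $(\epsilon',\delta^K)$-DP algorithm has
$$\epsilon'\ge(K/2-1)\log n-O(1).$$

For $d=1$, the algorithm in part 2 is the familiar example that publishes a random record. For larger $d$, it publishes a secret shared by a random group of $2d-1$ people. This example shows that the $\log n$ in the definition of depth cannot be replaced by a constant. The proofs are in Appendices A.10 and A.11.

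## 6 Conclusion and Future Work

We have shown that the tail of a privacy profile can be reshaped with little change to the algorithm, and that depth is the quantity that limits this. In the regimes stated above, depth determines to first order which profiles can be reached and which GDP parameter can be guaranteed.

Several questions remain. Our results do not determine $\mu^*$ for general heads of length $O(\log n)$, and Theorem 5.2 leaves a constant-factor gap. Computing a rank may require output densities on $n^{O(k)}$ datasets, so it would be useful to find classes of algorithms with an efficient filter. It would also be interesting to treat interactive algorithms, whose outputs cannot be filtered after the fact.

## A Appendix: Proofs

We use two elementary facts. First, an inequality $P(E)\le e^\epsilon Q(E)+\delta$ is preserved when pairs $(P,Q)$ are mixed with common weights. Second, changing $P$ and $Q$ by at most $\beta$ each in total variation changes $P(E)-e^\epsilon Q(E)$ by at most $2e^\epsilon\beta$.

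### A.1 Proof of Lemma 2.1

The first claim holds because $D$ is non-decreasing and right-continuous. It implies that $\xi$ maps Lebesgue measure on $(0,D(\epsilon)]$ to the measure $dD$ on $[0,\epsilon]$. Since $dI(u)=(u+\kappa)\,dD(u)$,
$$I(\epsilon)=\int_0^{D(\epsilon)}(\xi(s)+\kappa)\,ds.$$

For (2), use $D(\xi(m+1))\ge m+1$ and bound $\xi$ below by $\xi(j)$ on $[j,j+1]$, noting that $\xi(0)=0$. For (3), bound $\xi$ above by $\xi(j)$ on $[j-1,j]$ and by $\epsilon$ on $[m,D(\epsilon)]$. ∎

### A.2 Proof of Lemma 3.1

*High ranks are rare.* Let $\pi_j=\max_x\mathcal A_x(U_j(x)^c)$, so that $\pi_k=0$. The event $E=\{p_x>2e^{\epsilon_j}p_{x^i}\}$ satisfies
$$\mathcal A_x(E)\le e^{\epsilon_j}\mathcal A_{x^i}(E)+\delta_{\mathcal A}(\epsilon_j)\le\tfrac12\mathcal A_x(E)+\delta_{\mathcal A}(\epsilon_j),$$
so $\mathcal A_x(E)\le2\delta_{\mathcal A}(\epsilon_j)$. Outside $E$, the density bound gives
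$$\mathcal A_x\big(E^c\cap U_{j+1}(x^i)^c\big)\le2e^{\epsilon_j}\pi_{j+1}.$$
A union bound over $i$ yields
$$\pi_j\le2n\,\delta_{\mathcal A}(\epsilon_j)+2ne^{\epsilon_j}\pi_{j+1}.$$
By downward induction, each term on the right is at most $e^{-a_j}/2$. Therefore
$$\mathcal A_x(r_x>j)\le\pi_j\le e^{-a_j},\qquad 0\le j<k. \tag{4}$$

*Closeness.* Let $\mathcal F$ denote Steps 2 and 3. Away from $\bot$, it has density $f_x=(1-\eta/4)e^{-\psi(r_x)}p_x$. By (4) and $\psi(0)=0$,
$$\eta/4\le\mathcal F_x(\bot)\le\eta/4+e^{-a_0}\le\eta/2.$$
Step 1 changes the dataset with probability at most $2n\theta=\eta/2$. Hence $\mathcal B$ is $\eta$-close to $\mathcal A$.

*Privacy of $\mathcal F$ under blanking.* Suppose that $r_x(y)=j\le m<k$. Then $p_x(y)\le2e^{\epsilon_j}p_{x^i}(y)$ and $r_{x^i}(y)\le j+1$. As $\psi$ is non-decreasing,
$$f_x(y)\le2e^{\epsilon_j+\psi(j+1)-\psi(j)}f_{x^i}(y)=2e^{\lambda_j}f_{x^i}(y)\le2e^{\lambda_m}f_{x^i}(y).$$
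We also have $\mathcal F_x(\bot)\le2\mathcal F_{x^i}(\bot)$. By (4), outputs of rank above $m$ have $\mathcal F_x$-probability at most $\beta_m:=e^{-a_m-\psi(m+1)}$. Thus, for all $x$, $i$ and $E$,
$$\mathcal F_x(E)\le2e^{\lambda_m}\mathcal F_{x^i}(E)+\beta_m. \tag{5}$$

*Privacy of $\mathcal B$.* Let $x,x'$ differ at position $i$. Condition on the outcome of Step 1 at the other positions, which has the same law for both inputs. Write $F_a$ for the law of $\mathcal F$ when position $i$ holds $a$. The conditional output law on $x$ is
$$P=(1-2\theta)F_{x_i}+\theta F_\circ+\frac{\theta}{|\mathcal X|}\sum_aF_a,$$
and the law $Q$ on $x'$ has $x_i'$ in place of $x_i$.

Inequality (5) applies to every component of $P$, and $Q\ge\theta F_\circ$. Hence
$$P(E)\le(2/\theta)e^{\lambda_m}Q(E)+\beta_m.$$
Since $2/\theta\le e^\kappa$, averaging over the conditioning proves (a). Similarly, $F_a\le(|\mathcal X|/\theta)Q$ for every $a$, which proves (b).

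Comparing $P$ and $Q$ component by component gives $\delta_{\mathcal B}\le\delta_{\mathcal F}$. The algorithm $\mathcal F$ is $e^{-a_0}$-close to the post-processing of $\mathcal A$ that outputs $\bot$ with probability $\eta/4$. This proves (c). ∎

### A.3 Proof of Theorem 3.1

Let $k=\lfloor D_2(L)\rfloor$. Wherever $D_2(\epsilon)<1$, inequality (3) gives $I_2(\epsilon)\le\epsilon+\kappa$, so the claimed bound is trivial. If $k=0$, it therefore suffices to run Step 1 followed by $\mathcal A$. The proof of Lemma 3.1(b) applies to this algorithm and covers $\epsilon\ge L$.

Suppose that $k\ge1$. For $j<k$, take
$$\epsilon_j=\xi_1(j+1),\qquad\lambda_j=\xi_2(j+1),\qquad a_j=\log(4/\eta)+\sum_{i<j}(\epsilon_i+\kappa).$$
We have $\lambda_j\le L$, so $D_1(\lambda_j)\ge D_2(\lambda_j)\ge j+1$, and hence $\epsilon_j\le\lambda_j$. By (2),
$$\delta_{\mathcal A}(\epsilon_j)\le\exp\Big(-\kappa-\sum_{i<j}(\epsilon_i+\kappa)\Big)=\frac{e^{-a_j}}{4n}.$$
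Thus Lemma 3.1 applies.

For $\epsilon\le L$ with $D_2(\epsilon)\ge1$, put $m=\lfloor D_2(\epsilon)\rfloor-1$. Then $\lambda_m\le\epsilon$, and (3) gives
$$a_m+\psi(m+1)\ge\sum_{j<m}(\lambda_j+\kappa)\ge I_2(\epsilon)-2(\epsilon+\kappa).$$
Part (a) of the lemma gives the claimed bound. Part (b) covers $\epsilon\ge L$. ∎

### A.4 Three lemmas on codes

Let $q\ge2$, write $\mathrm{dist}$ for Hamming distance on $[q]^n$, and put $V_r=\binom nr(q-1)^r$. The first lemma is a standard random-coding argument for list decoding; see [10].

**Lemma A.1.** If $t\ge1$ and $n\ge17(t+1)$, there is a code $C\subseteq[q]^n$ with the following properties:

- distinct codewords are at distance greater than $t$;
- every ball of radius $t$ contains at most $n$ codewords;
- $|C|\,V_{t+1}\ge q^n$.

*Proof.* For $r\le t$, we have $V_{r+1}/V_r\ge16(q-1)\ge8q$. The volume $W$ of a ball of radius $t$ therefore satisfies $W\le2V_t\le V_{t+1}/(4q)$.

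Mark the words independently with probability $1/(2qW)$. Discard a marked word if another marked word lies within distance $t$, or if some ball of radius $t$ containing it holds $n$ other marked words. Given that a word is marked, it is discarded with probability at most
$$\frac1{2q}+q^n\cdot W^n(2qW)^{-n}\le\frac14+2^{-n}\le\frac12.$$
The remaining words have the first two properties. Their expected number is at least $q^n/(4qW)\ge q^n/V_{t+1}$. ∎

Fix such a code and a number $\ell\ge\log(2nq)$. Take slopes $\lambda_r\in[0,\ell]$ with $\lambda_r=\ell$ for $r\ge t$, and put
$$w(r)=\tfrac12\exp\Big(-\sum_{j<r}\lambda_j\Big).$$
On input $x$, the *decoder* outputs each $c\in C$ with probability $w(\mathrm{dist}(x,c))$, and outputs $\bot$ with the remaining probability.

**Lemma A.2.** For every $x$ and $0\le m\le t$,
$$\sum_{c:\,\mathrm{dist}(x,c)\ge m}w(\mathrm{dist}(x,c))\le2n\,w(m). \tag{6}$$
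Suppose also that the sum over all codewords is at most $3/4$ for every $x$. Then the decoder $\mathcal A$ satisfies $\delta_{\mathcal A}(\ell)=0$ and
$$\delta_{\mathcal A}(\epsilon)\le2n\,w(m(\epsilon))\quad\text{for }\log4\le\epsilon<\ell,\qquad\text{where }m(\epsilon)=\min\{r:\lambda_r>\epsilon\}.$$

*Proof.* Distances in $[m,t]$ contribute at most $nw(m)$. A ball of radius $r>t$ is covered by $(nq)^{r-t}$ balls of radius $t$, and $w(r)\le w(t)(2nq)^{-(r-t)}$. The larger distances therefore contribute at most $nw(t)\sum_{j\ge1}2^{-j}\le nw(m)$. This proves (6).

The probability of $\bot$ lies in $[1/4,1]$, so its ratio on neighbours is at most $4$. If $\mathrm{dist}(x,c)=r$, the probability of $c$ on a neighbour of $x$ is at least $e^{-\lambda_r}w(r)$. Thus no likelihood ratio exceeds $e^\ell$, and only codewords at distance at least $m(\epsilon)$ can have a ratio above $e^\epsilon$. Now apply (6). ∎

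If $q\le|\mathcal X|$, we identify $[q]$ with a subset of $\mathcal X$ and extend the decoder by mapping all other records to $1$. This preserves its profile. In lower bounds, we restrict $\mathcal B$ to $[q]^n$.

Let $\widehat D$ denote the depth (1) computed with $3$ in place of $\kappa$. Since $\kappa\ge3$, we have $D\le\widehat D$.

**Lemma A.3.** Suppose that $|C|V_{t+1}\ge q^n$, that $\mathcal B_c(c)\ge1/4$ for every $c\in C$, and that $\delta\ge\delta_{\mathcal B}$ is a profile bound. Let $\epsilon\ge0$, and let $R$ be an integer with $t+1<R\le n/4$. Put
$$g=\log\frac{n(q-1)}{4R}-\epsilon.$$
If $(R-t-1)\,g>(t+2)(\epsilon+3)$, then $\widehat D(\epsilon)<t+2$.

*Proof.* Suppose that $\widehat D(\epsilon)\ge t+2$. Use Lemma 2.1 with the constant $3$, so that $\xi(j)\le\epsilon$ for $j\le t+2$. For $r\le t+1$, put $b_r=2e^{-3-S_r}$. By (2), $\delta(\xi(r+1))\le b_r/2$.

We claim that $\mathcal B_x(c)\ge b_r$ whenever $c\in C$ and $\mathrm{dist}(x,c)=r\le t+1$. This holds for $r=0$ because $b_0\le1/4$. For the inductive step, privacy at $\xi(r+1)$ gives the lower bound
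$$e^{-\xi(r+1)}(b_r-b_r/2)\ge b_{r+1}.$$

Let $\alpha_r$ be the probability that $\mathcal B$, on a uniform input, outputs a codeword at distance exactly $r$ from that input. The claim gives
$$\alpha_{t+1}\ge q^{-n}|C|V_{t+1}\,b_{t+1}\ge b_{t+1}\ge2\delta(\epsilon).$$

Now choose $x$ and $i$ uniformly, and obtain $x'$ by changing $x_i$ to a uniform different symbol. For the event $E=\{c\in C:\mathrm{dist}(x,c)=r,\ c_i=x_i\}$, privacy gives
$$\mathcal B_{x'}(E)\ge e^{-\epsilon}\big(\mathcal B_x(E)-\delta(\epsilon)\big).$$
The mean of $\mathcal B_x(E)$ is $(1-r/n)\alpha_r$. The word $x'$ is also uniform. Given $x'$, a codeword can belong to $E$ only if its distance from $x'$ is $r+1$, and it then does so with probability $(r+1)/(n(q-1))$. Consequently,
$$\alpha_{r+1}\ge\frac{n(q-1)}{r+1}\,e^{-\epsilon}\big((1-r/n)\alpha_r-\delta(\epsilon)\big).$$

If $r<R$ and $\alpha_r\ge2\delta(\epsilon)$, the right side is at least $e^g\alpha_r$. As $g>0$, induction yields
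$$1\ge\alpha_R\ge e^{(R-t-1)g}\,b_{t+1}\ge e^{(R-t-1)g-(t+2)(\epsilon+3)}>1,$$
a contradiction. ∎

### A.5 Proof of Theorem 3.2

Take $q=\lfloor e^{\epsilon^+}\rfloor\le|\mathcal X|$, $t=\lfloor D_1(\epsilon^+)\rfloor+1$ and $\ell=\epsilon^++\kappa$. The assumption on $n$ gives $n\ge17(t+2)/\gamma$, so Lemma A.1 provides a code. Use the slopes
$$\lambda_j=\xi_1(j+1)+\kappa\quad(j<t-1),\qquad\lambda_j=\ell\quad(j\ge t-1).$$
By (6), the total weight is at most $1/2+2nw(1)\le1/2+ne^{-\kappa}\le3/4$. Lemma A.2 therefore applies, and $\delta_{\mathcal A}(\epsilon^++\kappa)=0$.

For $\epsilon<\epsilon^+$, the index $m=m(\epsilon+\kappa)$ equals $\lfloor D_1(\epsilon)\rfloor$. With $S_m$ computed from $\delta_1$, inequality (3) gives
$$\delta_{\mathcal A}(\epsilon+\kappa)\le ne^{-S_m}\le ne^{\epsilon+\kappa}\delta_1(\epsilon)\le e^{2(\epsilon+\kappa)}\delta_1(\epsilon).$$

Since $\mathcal A_c(c)=1/2$, every $1/4$-close algorithm has $\mathcal B_c(c)\ge1/4$. Apply Lemma A.3 at $\epsilon_*$ with $R=\lfloor n/4\rfloor$. Here
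$$g\ge\log(q-1)-\epsilon_*\ge\gamma\epsilon_*,\qquad R-t-1>2(t+2)/\gamma.$$
As $\epsilon_*\ge3$, the condition of the lemma holds. We obtain $D_2(\epsilon_*)<t+2\le D_1(\epsilon^+)+3$. ∎

### A.6 Proof of Corollary 3.1

For a non-decreasing, right-continuous $J$ that vanishes near zero, write
$$\Delta_J(u)=\int_{(0,u]}\frac{dJ(v)}v=\frac{J(u)}u+\int_0^u\frac{J(v)}{v^2}\,dv.$$
Since $\kappa=o(h)$, the profile bound $e^{-h\tau J(\cdot/h)}$ has depth $(1+o(1))\tau\Delta_J(u)$ at $hu$, uniformly in $u$.

*Sufficiency.* Assume statement 2. Choose $\gamma\in(0,1)$ with $\gamma J_2(\rho)<\zeta$. For large $n$, Theorem 3.1 applies with the target rate $(1-\gamma)J_2(\min(u,\rho))$. The resulting profile vanishes beyond $(\rho+o(1))h$.

On the remaining bounded range of $u$, the shift $\kappa/h$ tends to zero, the exponent $2(hu+\kappa)$ is $o(h\tau)$, and $J_2$ is uniformly continuous. For $u\le\kappa/h$, there is nothing to prove because $J_2(u)=0$. Hence $\mathcal B$ has rate $J_2-\zeta$.

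*Necessity.* If statement 2 fails, continuity gives $u\in(0,\rho)$ with $\Delta_2(u)>\Delta_1(u)$. Choose $u_0>0$ such that $J_1=0$ on $[0,2u_0]$. For $0<\gamma<\min(1,u_0)$, define
$$J^+(v)=J_1(v+\gamma)+\gamma\mathbf 1_{v\ge u_0},\qquad J^-=(J_2-\gamma)_+.$$
For sufficiently small $\gamma$, we have $(1+2\gamma)u<\rho$ and
$$\Delta_{J^+}((1+2\gamma)u)<\Delta_{J^-}(u). \tag{7}$$

Apply Theorem 3.2 to the rate $J^+$ with $\epsilon_*=hu$. Its assumptions hold for large $n$ because $L/h\to\rho$ and $\tau=o(n)$.

The resulting algorithm $\mathcal A$ has rate $J_1$. Indeed, there is nothing to check below $2u_0$, and the profile vanishes beyond $\rho h$. In between, the shift by $\gamma$ in $J^+$ absorbs $\kappa/h$, and the added constant $\gamma$ absorbs the factor $e^{O(h)}$.

An $\eta$-close algorithm of rate $J_2-\gamma$ would also have rate $J^-$. Since $\tau\to\infty$, the conclusion of Theorem 3.2 would then contradict (7). ∎

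### A.7 Gaussian estimates

Put $z_s(\epsilon)=\epsilon/s-s/2$, and let $Z$ be standard normal with density $\varphi$. Then
$$\delta_s(\epsilon)=\mathbb E\big(1-e^{-s(Z-z_s(\epsilon))}\big)_+.$$
Write $z=\max(z_s(\epsilon),0)$. Restricting the expectation to $Z\in[z+1,z+2]$ gives a lower bound, and the Gaussian tail bound gives an upper bound:
$$(1-e^{-s})\,\varphi(z+2)\le\delta_s(\epsilon)\le e^{-z^2/2}. \tag{8}$$

Differentiation gives $\partial_s\delta_s(\epsilon)=\varphi(z_s(\epsilon))$. For fixed $0<s<s'$ and large $h$, integrating over $[s'-1/h,s']$ shows that
$$\delta_{s'}(\epsilon)-\delta_s(\epsilon)\ge\exp\Big(-\frac{\epsilon^2}{2s'^2}-O(h)\Big)\qquad\text{uniformly for }0\le\epsilon\le h. \tag{9}$$

Suppose that $\delta=\delta_\mu$ on $[0,h]$. By (8), $I(\epsilon)=\epsilon^2/(2\mu^2)+O(1+\epsilon)$ on this interval. Substitution into (1) gives
$$D(\epsilon)=\epsilon/\mu^2+O\big(\kappa+\kappa\log(1+h/\kappa)\big).$$
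If $h/\log n\to\infty$, it follows that, uniformly,
$$D(\epsilon)=\epsilon/\mu^2+o(h)\quad(\epsilon\le h),\qquad\xi(s)=\mu^2s+o(h)\quad(s\le D(h)). \tag{10}$$
In particular, $\nu\ge(1-o(1))\mu$ in Theorem 4.1.

### A.8 Proof of Theorem 4.1, part 1

Fix $\gamma\in(0,1/2)$, and put $\sigma=(1+\gamma)\nu$ and $\mu'=(1+\gamma)\sigma$. For large $n$, we have $\sigma\ge\mu$. We will show that Algorithm 1 can be made $\mu'$-GDP. All estimates below are uniform in $\mathcal A$.

*Choice of parameters.* Let $j_0=\lceil\gamma h/\mu^2\rceil$ and $\epsilon_j=\xi(j_0+j)$. By (10), there is $b=\gamma h+o(h)$ such that
$$\lambda_j:=b+\sigma^2(j-\tfrac12)_+$$
is at least $\epsilon_j$ whenever $j_0+j\le D(h)$. Let $k=\min\{j:\lambda_j>L\}$, which is at least $1$.

We check that $\lambda_j\ge\epsilon_j$ for the other $j<k$ as well. If $j_0+j>D(h)$, then $j-\frac12\ge(1-\gamma-o(1))(j_0+j)$. Since $(1+\gamma)^2(1-\gamma)>1$,
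$$\lambda_j\ge\nu^2(j_0+j)>\nu^2D(h)\ge h.$$
As $\lambda_j\le L$, the definition of $\nu$ gives $D(\lambda_j)\ge\lambda_j/\nu^2\ge j_0+j$. Hence $\epsilon_j\le\lambda_j$.

Take $a_j=\log(4/\eta)+S_{j_0+j-1}$. By (2), the assumptions of Lemma 3.1 hold. By (10),
$$a_0\ge(1-o(1))\frac{b^2}{2\mu^2}. \tag{11}$$

*The range $\epsilon\le b+\kappa$.* This range lies inside $[0,h]$. Lemma 3.1(c) and (11) give
$$\delta_{\mathcal B}(\epsilon)\le\delta_\mu(\epsilon)+\exp\Big(-\frac{\gamma^2h^2}{2\mu^2}+o(h^2)\Big).$$
By (9) with $s=\mu$ and $s'=(1+\gamma)\mu$, the right side is at most $\delta_{(1+\gamma)\mu}(\epsilon)\le\delta_{\mu'}(\epsilon)$.

*The range $\lambda_m+\kappa\le\epsilon\le\lambda_{m+1}+\kappa$, for $m<k$.* Put
$$Q_m=a_0+\sum_{j\le m}\lambda_j=a_0+(m+1)b+\frac{\sigma^2m^2}2.$$
Then $a_m+\psi(m+1)\ge Q_m-\epsilon_m$. If $j_0+m\le D(h)$, we have $\epsilon_m\le h=o(a_0)$. Otherwise $m$ is at least a constant multiple of $h$, and $\epsilon_m\le\lambda_m\le2Q_m/m$. In both cases, Lemma 3.1(a) gives
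$$\delta_{\mathcal B}(\epsilon)\le e^{-(1-o(1))Q_m}\qquad\text{uniformly in }m.$$

On the other hand,
$$(1+\gamma)\,z_{\mu'}(\epsilon)\le z_\sigma(\epsilon)\le\sigma m+\frac{b+\kappa}\sigma.$$
By (11), $\sigma\ge\mu$ and $\kappa=o(b)$, half the square of the last expression is at most $(1+o(1))Q_m$. Since $Q_m\ge a_0\to\infty$, inequality (8) gives
$$\delta_{\mu'}(\epsilon)\ge\exp\Big(-\frac{(1+o(1))Q_m}{(1+\gamma)^2}\Big)\ge\delta_{\mathcal B}(\epsilon).$$

These ranges cover $[0,L+\kappa]$, and Lemma 3.1(b) covers the rest. Hence $\mu^*(\delta)\le(1+\gamma)^2\nu$ for large $n$. Letting $\gamma\to0$ proves the claim. ∎

### A.9 Proof of Theorem 4.1, part 2, and Corollary 4.1

We first construct a decoder that satisfies a profile bound with a Gaussian head exactly.

**Lemma A.4.** Fix $0<\mu_1<\mu$, and let $n\to\infty$ with $h^2/\log n\to\infty$. Let $\delta$ be a profile bound equal to $\delta_\mu$ on $[0,h]$, and let $\ell\ge\max(h,\log(2nq))$. For large $n$, there are an integer $t$ and slopes such that, if $n\ge17(t+1)$, the decoder of Appendix A.4 satisfies $\delta_{\mathcal A}\le\delta$. Moreover:

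- (a) if $\delta$ is constant on $[h,\infty)$, then $t=h/\mu_1^2+O(1)$;
- (b) if $h/\log n\to\infty$ and $\log\ell=o(h)$, then $t\le(\mu^2/\mu_1^2+o(1))D(\ell)$.

*Proof.* The Mills ratio bounds $x\le\varphi(x)/\Phi(-x)\le x+1$ for $x\ge0$ give
$$\log\frac{\Phi(-\mu_1r)}{\Phi(-\mu_1(r+1))}=\mu_1^2r+O(1).$$
Let $r_1=h/\mu_1^2+O(1)$ be the first $r$ for which this quantity exceeds $h$. Use these quantities as the slopes for $r<r_1$, so that $w(r)=\Phi(-\mu_1r)$ for $r\le r_1$. For $r\ge r_1$, define recursively
$$\lambda_r=\min\big(\ell,\ \inf\{\epsilon\ge h:\delta(\epsilon)<2nw(r)\}\big).$$
These later slopes are non-decreasing and at least $h$. They eventually equal $\ell$, because $w(r)\to0$ and $\delta(\ell)>0$. Let $t\ge r_1$ be the first index at which they do.

*Privacy for $\epsilon\le h/4$.* Put $r_0=\lfloor r_1/3\rfloor$. For neighbours $x,x'$, at most one codeword $c$ lies within distance $r_0$ of either, since $2r_0+1\le t$. By (6), on each of these inputs the other codewords have total weight at most
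$$2nw(r_0)\le\exp\Big(-\frac{h^2}{18\mu^2}+o(h^2)\Big).$$
In particular, the total weight is at most $3/4$, so Lemma A.2 applies.

Move the weight of these other codewords to $\bot$. If no such $c$ exists, the two resulting laws coincide. Otherwise they give $c$ the probabilities $\Phi(-\mu_1\mathrm{dist}(x,c))$ and $\Phi(-\mu_1\mathrm{dist}(x',c))$. They are then obtained by thresholding unit-variance Gaussians whose means differ by at most $\mu_1$. Hence
$$\delta_{\mathcal A}(\epsilon)\le\delta_{\mu_1}(\epsilon)+4ne^\epsilon w(r_0).$$
For $\epsilon\le h/4$, this is at most $\delta_\mu(\epsilon)$ by (9).

*Privacy for $h/4\le\epsilon<h$.* Here $\min(m(\epsilon),r_1)\ge\epsilon/\mu_1^2-O(1)$. Using (8) and $\log n=o(h^2)$, we obtain
$$\delta_{\mathcal A}(\epsilon)\le2nw(m(\epsilon))\le2n\exp\Big(-\frac{\epsilon^2}{2\mu_1^2}+O(h)\Big)\le\delta_\mu(\epsilon).$$
The same estimate gives $2nw(r_1)\le\delta(h)$.

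*Privacy for $\epsilon\ge h$.* If $\epsilon<\ell$, then $m(\epsilon)\ge r_1$. The definition of the slopes gives $\delta(\epsilon)\ge2nw(m(\epsilon))\ge\delta_{\mathcal A}(\epsilon)$. If $\epsilon\ge\ell$, then $\delta_{\mathcal A}(\epsilon)=0$.

*The value of $t$.* In case (a), the inequality $2nw(r_1)\le\delta(h)$ gives $t=r_1$.

For (b), put $v_r=-\log(2nw(r))$. Then $v_{r_1}\ge I(h)$ and $v_{r+1}-v_r=\lambda_r$. For $r_1\le r<t$, right-continuity gives $v_r\le I(\lambda_r)\le I(\ell)$.

Let $u(v)=\inf\{\epsilon\ge0:I(\epsilon)\ge v\}$. A change of variables as in Appendix A.1 gives
$$D(\epsilon)=\int_0^{I(\epsilon)}\frac{dv}{u(v)+\kappa}.$$
For $r_1\le r\le t-2$, we have $u\le\lambda_{r+1}$ on $(v_r,v_{r+1}]$. Using $x\ge1+\log x$, we obtain
$$D(\ell)-D(h)\ge\sum_{r=r_1}^{t-2}\frac{\lambda_r}{\lambda_{r+1}+\kappa}\ge\frac1{1+\kappa/h}\sum_{r=r_1}^{t-2}\frac{\lambda_r}{\lambda_{r+1}}\ge\frac{t-r_1-1-\log(\ell/h)}{1+\kappa/h}.$$
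By (10), $r_1=(\mu^2/\mu_1^2+o(1))D(h)$ and $1+\log(\ell/h)=o(D(h))$. This proves (b). ∎

*Proof of Theorem 4.1, part 2.* Fix $\mu_1\in(0,\mu)$ and $\gamma\in(0,1)$. Choose $\ell\in[h,L]$ with $\ell/D(\ell)=(1-o(1))\nu^2$, and let $q=\lfloor e^\ell/(2n)\rfloor$. For large $n$, we have $2\le q\le|\mathcal X|$. Lemma A.4(b) gives
$$t+2\le\Big(\frac{\mu^2}{\mu_1^2}+o(1)\Big)\frac{\ell}{\nu^2}=o(n), \tag{12}$$
and hence a decoder $\mathcal A$ with $\delta_{\mathcal A}\le\delta$.

Let $\mathcal B$ be $\eta$-close to $\mathcal A$ and $\mu'$-GDP. We may assume that $0<\mu'\le\nu$. Apply Lemma A.3 with $\epsilon=(1-\gamma)\ell$ and $R=\lfloor n/4\rfloor$. Its condition holds because $g\ge(\gamma-o(1))\ell$ and $t=o(n)$.

By (8), we may use the profile bound $\exp(-(u-\mu'^2/2)_+^2/(2\mu'^2))$ for $\mathcal B$. Thus
$$t+2>\widehat D(\epsilon)=\frac1{\mu'^2}\int_0^\epsilon\frac{(u-\mu'^2/2)_+}{u+3}\,du=(1-o(1))\frac{\epsilon}{\mu'^2}. \tag{13}$$
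The last step uses $\epsilon\to\infty$ and $\mu'^2\le\nu^2\le(1+o(1))\ell/D(h)=o(\epsilon)$.

Combining (12) and (13) gives
$$\mu'^2\ge\big((1-\gamma)\mu_1^2/\mu^2-o(1)\big)\nu^2.$$
Letting $\gamma\to0$ and $\mu_1\to\mu$ completes the proof. ∎

*Proof of Corollary 4.1.* For $\delta_{h,\mu}$, the depth is constant on $[h,\infty)$. By (10), $\nu^2=L/D(h)=(1+o(1))\mu^2L/h$, so the upper bound follows from Theorem 4.1.

For the lower bound, repeat the preceding proof with $\ell=L$, using Lemma A.4(a) in place of (b). Inequality (12) then needs only $h=o(n)$. ∎

### A.10 Proof of Theorem 5.1

*Part 1.* Let $\mathcal B$ be $\mathcal A$ preceded by the stated randomization. The dataset changes with probability at most $\eta$, so $\mathcal B$ is $\eta$-close to $\mathcal A$.

Condition on the other positions as in Appendix A.2. Comparing components gives $\delta_{\mathcal B}\le\delta_{\mathcal A}$. Each value at the remaining position has probability at least $\eta/(n|\mathcal X|)$, so $\delta_{\mathcal B}(\log(n|\mathcal X|/\eta))=0$. Hence $\delta_{\mathcal B}\le\delta_\mu$ on $[0,h]$, and $\delta_{\mathcal B}$ vanishes beyond $h$.

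*Part 2.* Put $\Lambda=\log(n|\mathcal X|)$, and fix $\mu_1\in(0,\mu)$ and $\gamma\in(0,1)$. Since $h\ge\alpha\log n$, we have $h^2/\log n\to\infty$. Apply Lemma A.4(a) with $q=|\mathcal X|$ and $\ell=\log(2nq)$. It gives an $(h,\mu)$-head GDP decoder with $t=h/\mu_1^2+O(1)=o(n)$.

Suppose that an $\eta$-close algorithm is $\mu'$-GDP, with $0<\mu'\le\mu/\sqrt\alpha$. In Lemma A.3, take $\epsilon=(1-\gamma)\Lambda$ and $R=\lceil5(t+2)/\gamma\rceil$. Then $R=O(\Lambda)=o(n)$ and $g=(\gamma-o(1))\Lambda$, so the lemma applies. As in (13),
$$(1-o(1))\frac{(1-\gamma)\Lambda}{\mu'^2}<t+2=\frac{\alpha\Lambda}{\mu_1^2}+O(1).$$
Letting $\gamma\to0$ and $\mu_1\to\mu$ proves the claim. ∎

### A.11 Proof of Theorem 5.2

*Part 1.* Let $\delta_1$ equal $1$ below $\epsilon$ and $\delta$ from $\epsilon$ onwards. Let $\delta_2$ equal $1$ below $\epsilon'-\kappa$ and $e^{-D\epsilon'}$ from there onwards. Both depths jump from $0$ to $D$, and the second jumps no earlier than the first. Theorem 3.1 gives $\delta_{\mathcal B}(\epsilon')\le e^{2\epsilon'-D\epsilon'}$. The special case follows from $D-2\ge D/2$.

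*Part 2: the algorithm.* Let $k=2d-1$, and call the $k$-element subsets of $[n]$ groups. Record $i$ holds one value in $[q]$ for each group containing $i$, where $q$ is chosen below. A dataset $c$ is *consistent* if, for every group $T$, all members of $T$ hold the same value $c_T$ for it.

Let $s(x)$ be the distance from $x$ to the nearest consistent dataset. Let $M_T(x)$ be the value for $T$ held by at least $d$ of its members, or $1$ if there is none. With probability $Z_x=\frac12e^{-\epsilon s(x)}$, the algorithm outputs $(T,M_T(x))$ for a uniform group $T$. Otherwise it outputs $\bot$.

*Privacy.* Let $x,x'$ differ at position $i$. Then $e^{-\epsilon}\le Z_x/Z_{x'}\le e^\epsilon$. Since $Z_{x'}\le1/2$,
$$\frac{1-Z_x}{1-Z_{x'}}\le2-e^{-\epsilon}\le e^\epsilon.$$
Thus only groups with $M_T(x)\ne M_T(x')$ contribute to $\delta_{\mathcal A}(\epsilon)$.

Let $W$ consist of $i$ and the positions where $x$ differs from a nearest consistent dataset $c$. If $|T\cap W|\le d-1$, both majorities equal $c_T$. A uniform group meets $W$ in at least $d$ positions with probability at most $\binom kd(|W|/n)^d$. Therefore
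$$\delta_{\mathcal A}(\epsilon)\le n^{-d}\max_{s\ge0}e^{-\epsilon s}\,4^d(s+1)^d=:\delta=\Theta(n^{-d}).$$
Take $q=\lceil\delta^{-K}\rceil$. Each record then has $\mathrm{poly}(n)$ bits.

*The lower bound.* Let $\mathcal B$ be $1/4$-close and $(\epsilon',\delta^K)$-DP. For every consistent $c$,
$$\sum_T\mathcal B_c(T,c_T)\ge1/4.$$
Choose $c$ uniformly among consistent datasets, and obtain $c^{(T)}$ by redrawing the value of group $T$. These datasets differ in at most $k$ records, so applying the privacy inequality $k$ times gives
$$\mathcal B_c(T,c_T)\le e^{k\epsilon'}\big(\mathcal B_{c^{(T)}}(T,c_T)+k\delta^K\big).$$

The dataset $c^{(T)}$ has the same law as $c$ and is independent of $c_T$. Hence $\sum_T\mathbb E\,\mathcal B_{c^{(T)}}(T,c_T)\le1/q\le\delta^K$. Summing over the at most $n^k$ groups yields
$$\tfrac14\le e^{k\epsilon'}(1+kn^k)\,\delta^K.$$
It follows that
$$\epsilon'\ge\Big(\frac{Kd}{2d-1}-1\Big)\log n-O(1)\ge\Big(\frac K2-1\Big)\log n-O(1).\qquad ∎$$
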